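\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\C{{\mathcal{C}}}
\def\A{{\mathcal{A}}}
\def\ut{{\tilde{u}}}
\def\PD{{P^{DTFT}_{\tau}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A short proof of the error bound for gradient density estimation\\
from a finite sample set using a flux identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ equally spaced samples of a function $S$, the power spectrum of
$\exp(iS/\tau)$ with $\tau\propto 1/N$ estimates the density of the derivative
$s=S'$. Gurumoorthy and Rangarajan bounded the error, integrated over a small
interval around a regular value of $s$, by $O(1/N)$. We give a short,
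self-contained proof that replaces their stationary phase expansions by an exact
flux identity. It applies to every interval in the Nyquist band whose end points
are neither critical nor boundary values of $s$, provided that $S\in C^2$ and
that $S''$ is Lipschitz near the finitely many points mapped by $s$ to those end
points. The Lipschitz condition is used in the original proof but is missing from
the original statement. We show that it cannot be omitted, nor replaced by
H\"older continuity of any order less than one.
\end{abstract}

\noindent\textbf{Key words.} density estimation, power spectrum, convergence
rate, probability flux, localization

\section{Introduction}
The gradient density of a function $S$ on $\Omega=[0,L]$ is the density $P$ of
the random variable $s(X)$, where $s=S'$ and $X$ is uniform on $\Omega$.
Distributions of this kind serve as image descriptors in computer vision
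\cite{DT}. They can be estimated by differentiating the data and applying a
histogram or a kernel estimator. The \emph{wave function method} avoids
differentiation by reading $P$ off the power spectrum of $\exp(iS/\tau)$ for a
small $\tau>0$.

Convergence of the method, when $S$ is known on its whole domain, was proved by
Gurumoorthy, Rangarajan and Banerjee \cite{GRB} in one dimension and by
Gurumoorthy, Rangarajan and Corring \cite{GRC} in higher dimensions. Weak
convergence is also an instance of the classical limit of WKB states; see Werner
\cite{Werner}. The work closest to ours is that of Gurumoorthy and Rangarajan
\cite{GR}, who treat $N$ samples and obtain the rate $O(1/N)$. We know of no other
proof of this rate, and our aim is to give a simpler one.

\subsection{Main Contribution}
Let $\delta=L/N$, $y_n=(n+\frac12)\delta$, and $B=\max|s|+\beta$ with $\beta>0$
fixed. The estimator of \cite{GR} is
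\begin{equation}\label{eq:estimator}
\PD(u)=\frac{\delta^2}{2\pi\tau L}
\left|\sum_{n=0}^{N-1}\exp\left(\frac{i}{\tau}\left[S(y_n)-uy_n\right]\right)\right|^2,
\qquad \tau=\frac{BL}{\pi N}.
\end{equation}
Theorem~7.1 of \cite{GR} states that if $\ut\in[-B,B]$ is neither a critical nor a
boundary value of $s$, then $\int(\PD-P)\,du=O(1/N)$ over a small interval
centered at $\ut$. We prove the following.
\begin{enumerate}
\item The bound holds on all sufficiently small such intervals if $S\in C^2$ and
$S''$ is Lipschitz near the points where $s=\ut$ (Corollary~\ref{cor:main}). It
also holds on long intervals in $[-B,B]$, if these conditions are met at the two
end points (Theorem~\ref{thm:main}).
\item For every $\gamma<1$ there are $S\in C^{2,\gamma}$ and $\ut$ for which the
bound fails on \emph{every} interval centered at $\ut$ that avoids the critical
and boundary values (Theorem~\ref{thm:sharp}).
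\end{enumerate}
A word on smoothness is needed. The standing assumption printed in \cite{GR} is
$S\in C^2$, and by the second result the theorem is false under that assumption
alone. The proof in \cite{GR} uses more. Its Appendix~A.6 needs $S'''$ to be
bounded near the points where $s=\ut$, which gives our Lipschitz condition, and
its Appendix~B uses an expansion involving the fourth derivative. Our proof
therefore covers every function to which the original proof applies.

\subsection{Brief exposition of the earlier proof and the present one}
The proof in \cite{GR} approximates the spectrum at each frequency. It extends the
wave function beyond $\Omega$, expands its Fourier transform by stationary phase
with a sharpened form of Olver's remainder estimates \cite{Olver}, and adds the
aliased copies. It then squares the result and integrates each kind of cross term.

We work with the integrated spectrum throughout. A partition of unity splits the
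wave function into pieces, and a single identity bounds all cross terms between
them. Pieces whose slopes lie inside or outside the frequency interval are
settled by integration by parts and Parseval's identity. A piece whose slope
crosses an end point is multiplied by $e^{itx^2/2}$. As $t$ runs from $0$ to
$\infty$, its spectral mass on a half-line moves from the estimated value to the
true one at a rate $O((N+t)^{-2})$. Integrating in $t$ gives $O(1/N)$.

\subsection{Significance of the present result}
\begin{enumerate}
\item The proof needs only upper bounds for oscillatory integrals, each obtained
by integration by parts. It uses no asymptotic expansion and no lemma of
\cite{GR}.
\item It identifies the smoothness on the H\"older scale that the rate $O(1/N)$
requires.
\item Its tools are classical, and we claim only their application here. The use
of Poisson summation follows \cite{GR}. The partition of unity is used as in the
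IMS localization formula, in the nonlocal form of Lieb and Yau \cite{LY}. The
flux identity combines the continuity equation with the free, one-dimensional case
of Dollard's scattering-into-cones theorem \cite{Dollard}; compare Daumer, D\"urr,
Goldstein and Zangh\`{\i} \cite{DDGZ}.
\end{enumerate}
Table~\ref{tab:symbols} collects the notation. The four lemmas are proved in
Appendix~\ref{app:lemmas}. Appendix~\ref{app:sharp} contains the counterexample
and is not needed for the error bound.

\begin{table}[ht]
\centering
\caption{List of symbols}\label{tab:symbols}
\begin{tabular}{|l|l|}
\hline
Symbols & Meaning\\ \hline\hline
$\A_u$, $\C$ & The points where $s=u$; the critical and boundary values of $s$.\\ \hline
$T(x;u)$ & The phase $S(x)-ux$.\\ \hline
$D_g$, $F_g$ & Discrete and continuous transforms with amplitude $g$.\\ \hline
$\|g\|$ & The norm of $g$ in $C^2[0,1]$.\\ \hline
$C$, $O(\cdot)$ & Constants and bounds independent of $N$.\\ \hline
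\end{tabular}
\end{table}

\section{Assumptions on $S$ and the density function}\label{sec:assumptions}
Throughout, $S\in C^2(\Omega)$ is real and, as in \cite{GR}, $S''\neq0$ almost
everywhere. A change of variables on each component of $\{S''\ne0\}$ shows that
the density $P$ exists. We use only its defining property
\begin{equation}\label{eq:density}
\int_a^bP(u)\,du=\frac1L\int_{\{a\le s\le b\}}dx .
\end{equation}
Define the compact sets
\[
\A_u=\{x: s(x)=u\},\qquad \C=\{s(x):S''(x)=0\}\cup\{s(0),s(L)\}.
\]
If $u\notin\C$, the points of $\A_u$ are interior and isolated, so there are
finitely many of them. Call $u$ \emph{admissible} if $u\notin\C$ and $S''$ is
Lipschitz near each point of $\A_u$. The admissible values form an open set,
because $\C$ is closed and any neighborhood of $\A_u$ contains $\A_{u'}$ for $u'$
close to $u$. If $S\in C^3(\Omega)$, every $u\notin\C$ is admissible.

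\section{Fourier transform and its discrete version}
Replacing $S(x)$ by $\pi S(Lx)/(BL)$ and $u$ by $\pi u/B$ preserves the measures
$\PD\,du$ and $P\,du$. In the proofs we may therefore assume
\[
L=1,\qquad B=\pi,\qquad \tau=1/N,\qquad |s|\le\pi-\beta .
\]
With $T(x;u)=S(x)-ux$ and a complex amplitude $g\in C^2[0,1]$, put
\[
D_g(u)=\frac1N\sum_{n=0}^{N-1}g(y_n)e^{iNT(y_n;u)},\qquad
F_g(u)=\int_0^1g(x)e^{iNT(x;u)}\,dx .
\]
Then $\PD=\frac{N}{2\pi}|D_1|^2$. For a kernel $R(x,y)$ we write
\[
\langle R\rangle_u=\frac1{N^2}\sum_{m,n=0}^{N-1}R(y_m,y_n)\,e^{iN[T(y_m;u)-T(y_n;u)]} .
\]
Thus $|D_g(u)|^2=\langle g(x)g(y)\rangle_u$ for real $g$. Since
$\partial_u\langle R\rangle_u=-iN\langle(x-y)R\rangle_u$, we have
\begin{equation}\label{eq:endpoints}
N\int_a^b\langle(x-y)R\rangle_u\,du=i\langle R\rangle_b-i\langle R\rangle_a .
\end{equation}

\section{Bounds on the transforms and the aliasing error}
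On an interval $K$ where $\varphi'\ne0$, integration by parts gives
\begin{equation}\label{eq:parts}
i\lambda\int_Kg\,e^{i\lambda\varphi}\,dx
=\left[\frac{g}{\varphi'}e^{i\lambda\varphi}\right]_{\partial K}
-\int_K\left(\frac{g}{\varphi'}\right)'e^{i\lambda\varphi}\,dx .
\end{equation}
In particular, if $|s-u|\ge d>0$ on $K\subset[0,1]$, then
\begin{equation}\label{eq:nonstat}
\left|\int_Kg\,e^{iNT(x;u)}\,dx\right|\le\frac{C\|g\|}{N}\left(\frac1d+\frac1{d^2}\right).
\end{equation}
The next two lemmas are variants of estimates of van der Corput
\cite[Chapter~IV]{Titchmarsh}. They are proved in Appendices~\ref{app:vdc}
and~\ref{app:alias}.

\begin{lemma}[Stationary Point Lemma]\label{lem:vdc}
Let $K$ be a compact interval containing $0$, and let $\varphi\in C^2(K)$ be real
with $\varphi'(0)=0$ and $0<c\le|\varphi''|\le1/c$. If $g$ is locally Lipschitz on
$K\setminus\{0\}$ and $|g|+|xg'|\le G$ almost everywhere, then
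\[
\left|\int_Kg\,e^{i\lambda\varphi}\,dx\right|\le C(c)\,G\,\lambda^{-1/2},\qquad\lambda>0 .
\]
\end{lemma}

\begin{lemma}[Aliasing Lemma]\label{lem:alias}
Uniformly for $|u|\le\pi$, we have $D_g(u)-F_g(u)=O(\|g\|/N)$, with a constant
depending only on $\beta$ and $\max|S''|$. If $g$ is supported in a closed
interval $K\subset(0,1)$ on which $S''$ is Lipschitz, the difference is
$O(\|g\|/N^2)$.
\end{lemma}

For $u\in[-\pi,\pi]\setminus\C$, apply Lemma~\ref{lem:vdc} on a short interval
around each point of $\A_u$, and \eqref{eq:nonstat} on the remaining intervals.
With Lemma~\ref{lem:alias} this gives
\begin{equation}\label{eq:sqrt}
D_g(u)=O\big(\|g\|N^{-1/2}\big).
\end{equation}
The same intervals serve for nearby $u$, so the bound is locally uniform.

\section{Evaluation of the spectral mass via a flux identity}
Write $\hat\psi(\xi)=\int\psi(x)e^{-i\xi x}dx$. The following identity compares
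the mass of $\psi$ at positive positions with its mass at positive frequencies.

\begin{lemma}[Flux Lemma]\label{lem:flux}
For $\psi\in C^2_c(\mathbb R)$, let $I_j(t)=\int x^j\psi(x)e^{itx^2/2}dx$. Then
\[
\int_0^\infty|\psi|^2\,dx-\frac1{2\pi}\int_0^\infty|\hat\psi|^2\,d\xi
=\frac1{2\pi}\int_0^\infty\re\big(\overline{I_0(t)}\,I_1(t)\big)\,dt ,
\]
where the last integral is understood as an improper integral.
\end{lemma}

For a piece of the wave function with its stationary point at the origin, $I_0$
is $O((N+t)^{-1/2})$. The factor $x$ makes $I_1$ smaller by a further power of
$N+t$. This gives the second lemma. The proofs are in Appendices~\ref{app:flux}
and~\ref{app:half}.

\begin{lemma}[Half-line Lemma]\label{lem:half}
Let $S''$ be Lipschitz and nowhere zero on a closed interval $K\subset(0,1)$, and
let $\chi$ be real, smooth and supported in $K$. Uniformly for $a\in s(K)$,
\[
\frac{N}{2\pi}\int_a^\infty|F_\chi(u)|^2\,du=\int_{\{s\ge a\}}\chi^2\,dx+O(1/N).
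\]
The same holds with $\int_{-\infty}^a$ on the left and $\{s\le a\}$ on the right.
\end{lemma}

\section{Approximation error of the wave function method}
\begin{theorem}\label{thm:main}
Let $S$ be as in Section~\ref{sec:assumptions}, let $\tau=BL/(\pi N)$, and let
$a<b$ be admissible values in $[-B,B]$. Then
\[
\int_a^b\left[\PD(u)-P(u)\right]du=O(1/N),
\]
and the constant is locally uniform in $a$ and $b$.
\end{theorem}

\begin{proof}
Every point of $[0,1]$ has a relative neighborhood that is a closed interval $K$
of one of three kinds:
\begin{enumerate}
\item[(i)] $s(K)$ is disjoint from $[a,b]$;
\item[(ii)] $s(K)\subset(a,b)$;
\item[(iii)] $K\subset(0,1)$, $S''$ is Lipschitz and nowhere zero on $K$, and
$s(K)$ contains one of $a,b$ in its interior and omits the other.
\end{enumerate}
Choose finitely many $K_j$ whose relative interiors cover $[0,1]$, and smooth real
$\chi_j$ supported in $K_j$ with $\sum_j\chi_j^2=1$. The same choice serves for
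nearby $a,b$, and all bounds below are then uniform. Put
\[
Q(\chi)=\frac{N}{2\pi}\int_a^b|D_\chi(u)|^2\,du,\qquad\text{so that}\quad Q(1)=\int_a^b\PD\,du .
\]

\emph{Cross terms.} The smooth function $1-\sum_j\chi_j(x)\chi_j(y)$ vanishes on
the diagonal, so it equals $(x-y)R(x,y)$ with $R$ real and smooth. By
\eqref{eq:endpoints},
\[
Q(1)-\sum_jQ(\chi_j)=\frac{i}{2\pi}\big(\langle R\rangle_b-\langle R\rangle_a\big).
\]
For $u\in\{a,b\}$ we have $\langle R\rangle_u=D_g(u)$, where
$g(x)=\overline{D_{R(x,\cdot)}(u)}$. Applying \eqref{eq:sqrt} to $R(x,\cdot)$ and
its first two $x$-derivatives gives $\|g\|=O(N^{-1/2})$. Applying it again gives
$\langle R\rangle_u=O(1/N)$.

By \eqref{eq:density}, it now suffices to prove, for each $\chi=\chi_j$ and
$K=K_j$, that
\begin{equation}\label{eq:piece}
Q(\chi)=\int_{\{a\le s\le b\}}\chi^2\,dx+O(1/N).
\end{equation}

\textbf{case (i)} By \eqref{eq:nonstat} and Lemma~\ref{lem:alias},
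$D_\chi=O(1/N)$ on $[a,b]$. Hence $Q(\chi)=O(1/N)$, and the integral in
\eqref{eq:piece} is zero.

\textbf{case (ii)} For the same reason, $D_\chi=O(1/N)$ on
$[-\pi,\pi]\setminus[a,b]$. Parseval's identity gives
\[
Q(\chi)+O(1/N)=\frac{N}{2\pi}\int_{-\pi}^{\pi}|D_\chi|^2\,du
=\frac1N\sum_n\chi(y_n)^2=\int_0^1\chi^2\,dx+O(1/N).
\]

\textbf{case (iii)} Suppose $a\in s(K)$, so that $s<b$ on $K$; the other case is
symmetric. As $|F_\chi|\le1$, Lemma~\ref{lem:alias} gives
$|D_\chi|^2=|F_\chi|^2+O(N^{-2})$ on $[a,b]$. By \eqref{eq:nonstat},
$\int_b^\infty|F_\chi|^2du=O(N^{-2})$. Therefore
\[
Q(\chi)=\frac{N}{2\pi}\int_a^\infty|F_\chi|^2\,du+O(1/N),
\]
and Lemma~\ref{lem:half} yields \eqref{eq:piece}.
\end{proof}

Theorem~7.1 of \cite{GR}, with its smoothness requirement made explicit, follows.

\begin{corollary}\label{cor:main}
Let $S$ and $\tau$ be as in Theorem~\ref{thm:main}, let $\ut\in[-B,B]\setminus\C$,
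and suppose that $S''$ is Lipschitz near each point of $\A_{\ut}$. There is
$\alpha_0>0$, independent of $N$, such that for every $\alpha\in(0,\alpha_0)$,
\[
\int_{\ut-\alpha}^{\ut+\alpha}\left[\PD(u)-P(u)\right]du=O(1/N).
\]
\end{corollary}

\begin{proof}
The admissible values form an open set, so Theorem~\ref{thm:main} applies when
$|\ut|<B$. If $\ut=\pm B$, take $\alpha_0=\beta$. Since $\PD$ has period $2B$ and
$P$ vanishes for $|u|>B-\beta$, the integral is the sum of the integrals over
$[-B,-B+\alpha]$ and $[B-\alpha,B]$. The theorem applies to both.
\end{proof}

\section{The smoothness condition}
Twice continuous differentiability is not enough for Corollary~\ref{cor:main},
however the interval is chosen. The proof of the following theorem is in
Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $0<\gamma<1$, $L=1$, $B=\pi$ and $\tau=1/N$. There is $S\in C^{2,\gamma}[0,1]$
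with $S''>0$ and $-\pi<s(0)<0<s(1)<\pi$ such that, for every $\alpha>0$ with
$[-\alpha,\alpha]\cap\C=\emptyset$,
\[
\sup_{N\ \mathrm{even}}\ N\left|\int_{-\alpha}^{\alpha}\left[\PD(u)-P(u)\right]du\right|=\infty .
\]
The margin $\beta=B-\max|s|$ can be made as small as desired.
\end{theorem}

\section{Discussion}
The proof shows that the rate is decided at the two ends of the frequency
interval. Cross terms, aliasing and the ends of $\Omega$ cost $O(1/N)$ for every
$S\in C^2$, as long as $a,b\notin\C$. The Lipschitz condition enters only in
case~(iii), and Theorem~\ref{thm:sharp} shows that no H\"older exponent below one
can replace it. Like the theorem of \cite{GR}, our results concern the integral of
$\PD$ in one dimension. We have not treated Riemann sums over the DFT frequencies
or higher dimensions.

\appendix
\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Stationary Point Lemma}\label{app:vdc}
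The part $|x|\le\lambda^{-1/2}$ contributes at most $2G\lambda^{-1/2}$. Elsewhere
$|\varphi'|\ge c|x|$, so $|g/\varphi'|\le CG/|x|$ and
$|(g/\varphi')'|\le CG/x^2$. By \eqref{eq:parts}, the rest contributes at most
$CG\lambda^{-1}\lambda^{1/2}$. \qed

\subsection{Proof of Aliasing Lemma}\label{app:alias}
The Fourier series on $[0,1]$ of the $C^1$ function $ge^{iNT(\cdot\,;u)}$ converges
at the interior points $y_n$. Averaging it over these points gives Poisson's formula
\[
D_g(u)-F_g(u)=\sum_{l\ge1}(-1)^l\big[F_g(u+2\pi l)+F_g(u-2\pi l)\big].
\]
For $l\ne0$ let $v_l=s-u-2\pi l$ and $e_l=e^{iNT(x;u+2\pi l)}$. Then
$|v_l|\ge\beta|l|$, and \eqref{eq:parts} reads
\[
iN\,F_g(u+2\pi l)=\left[\frac{g\,e^{iNT(x;u)}}{v_l}\right]_0^1
-\int_0^1\frac{g'}{v_l}\,e_l\,dx+\int_0^1\frac{gS''}{v_l^2}\,e_l\,dx .
\]
The boundary terms for $l$ and $-l$ add up to $O(\|g\|/l^2)$, because
$1/v_l+1/v_{-l}=O(l^{-2})$. The first integral is $O(\|g\|/(Nl^2))$ by another use
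of \eqref{eq:parts}, and the second is trivially $O(\|g\|/l^2)$. Summing over $l$
proves the first claim. Under the hypothesis of the second claim, the boundary
terms vanish and \eqref{eq:parts} applies to the second integral too, which gains
a factor $1/N$. \qed

\subsection{Proof of Flux Lemma}\label{app:flux}
Let
\[
\Psi(t,\xi)=\int\psi(x)e^{itx^2/2-i\xi x}\,dx,\qquad
\mu(t)=\frac1{2\pi}\int_0^\infty|\Psi(t,\xi)|^2\,d\xi .
\]
The function $\Psi$ and its derivatives are $O((1+|\xi|)^{-2})$, locally uniformly
in $t$. From $\Psi_t=-\frac i2\Psi_{\xi\xi}$ we get
$\partial_t|\Psi|^2=\partial_\xi\im(\overline\Psi\Psi_\xi)$. Since $\Psi(t,0)=I_0$
and $\Psi_\xi(t,0)=-iI_1$,
\[
\mu'(t)=\frac1{2\pi}\re(\overline{I_0}I_1),\qquad
\mu(0)=\frac1{2\pi}\int_0^\infty|\hat\psi|^2\,d\xi .
\]
For $t>0$, the substitution $\xi=ty$ gives $\mu(t)=\int_0^\infty|\psi^{t}(y)|^2dy$,
where
\[
\psi^{t}(y)=\sqrt{\frac{t}{2\pi i}}\int e^{it(x-y)^2/2}\psi(x)\,dx .
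\]
This Fresnel convolution has Fourier transform $e^{-i\xi^2/(2t)}\hat\psi(\xi)$, so
$\psi^{t}\to\psi$ in $L^2$ as $t\to\infty$. Hence
$\mu(t)\to\int_0^\infty|\psi|^2dx$, and integrating $\mu'$ gives the identity. \qed

\subsection{Proof of Half-line Lemma}\label{app:half}
Subtracting $ax$ from $S$ and translating $x$, we may assume that $a=0$, $0\in K$
and $s(0)=0$. We may also assume $S''>0$ on $K$, because replacing $S(x),\chi(x)$
by $-S(-x),\chi(-x)$ conjugates $F_\chi$ and preserves the right side. For
$\psi=\chi e^{iNS}$ we have $F_\chi(u)=\hat\psi(Nu)$, so the two integrals to be
compared are those on the left in Lemma~\ref{lem:flux}.

Put $\lambda=N+t$ and $\varphi=(NS+tx^2/2)/\lambda$, so that
$I_j=\int x^j\chi e^{i\lambda\varphi}dx$. Being a convex combination of $S''$ and
$1$, the function $\varphi''$ is bounded above, bounded away from zero and
Lipschitz, uniformly in $N$ and $t$. Lemma~\ref{lem:vdc} gives
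$I_0=O(\lambda^{-1/2})$.

Next write $\varphi'(x)=xq(x)$, with $q(x)=\int_0^1\varphi''(rx)\,dr$. Then $1/q$,
$q'$ and $xq''=\varphi'''-2q'$ are uniformly bounded almost everywhere. Hence
$g=(\chi/q)'$ satisfies $|g|+|xg'|\le C$, and Lemma~\ref{lem:vdc} gives
\[
I_1=\int\frac{\chi}{q}\,\varphi'e^{i\lambda\varphi}\,dx
=\frac i\lambda\int g\,e^{i\lambda\varphi}\,dx=O(\lambda^{-3/2}).
\]
By Lemma~\ref{lem:flux}, the error is at most $C\int_0^\infty(N+t)^{-2}dt=C/N$.
The statement for the other half-line follows from Plancherel's theorem. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Fix $c\in(0,2\pi)$. In the closure of $C^\infty[0,1]$ in $C^{2,\gamma}[0,1]$,
consider the nonempty open set
\[
U=\{S:\ c<S''<2\pi,\ \ -\pi<s(0)<0<s(1)<\pi\}.
\]
On $U$ we have $\C=\{s(0),s(1)\}$ and $\beta<\pi-c/2$, which is small when $c$ is
close to $2\pi$. Define $x_\pm$ by $s(x_\pm)=\pm\alpha$. The error in the theorem is
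\[
E_N(S,\alpha)=\frac{N}{2\pi}\int_{-\alpha}^{\alpha}|D_1|^2\,du-(x_+-x_-).
\]
For $p\in\mathbb N$ let $J_p(S)=[1/p,\ \min\{-s(0),s(1)\}-1/p]$. Let $Z_p$ be the
set of $S\in U$ for which some $\alpha\in J_p(S)$ satisfies
$N|E_N(S,\alpha)|\le p$ for all even $N$. Any $S\in U$ outside $\bigcup_pZ_p$
proves the theorem. Each $Z_p$ is closed in $U$, by compactness in $\alpha$ and
continuity of $E_N$. By Baire's theorem, it suffices to approximate each smooth
$S\in U$ by functions outside $Z_p$.

\emph{The perturbation.} Fix $p$ and a smooth $S\in U$. If $J_{2p}(S)$ is empty,
then $S\notin Z_p$. Otherwise, as $\alpha$ ranges over $J_{2p}(S)$, the points
$x_\pm$ range over disjoint compact sets $K_\pm\subset(0,1)$, and
Theorem~\ref{thm:main} gives $N|E_N(S,\alpha)|\le C_0$. Choose a real
trigonometric polynomial $\eta$ with $\eta\ge1$ on $K_+$ and $|\eta|\le\epsilon$ on
$K_-$, and define $w$ by
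\[
w(0)=0,\qquad w'(x)=Ak^{-2}\eta(x)(\cos kx+\cos2kx).
\]
The constants $\epsilon$ and $A$ are fixed below, and then $k\to\infty$. We have
$w'=O(k^{-2})$, $w''=O(k^{-1})$ and $w'''=O(1)$, so $w\to0$ in $C^{2,\gamma}$.

\emph{Its effect on the error.} Take $N\asymp k^2$. For the moment let $S$, $D_1$
and $x_\pm$ refer to the perturbed function $S+\sigma w$, with $0\le\sigma\le1$.
All estimates are uniform in $\sigma$ and in $\alpha$ as above. Differentiation
and \eqref{eq:endpoints} give
\begin{equation}\label{eq:variation}
\partial_\sigma E_N=\left[\frac{w'}{S''}\right]_{x_-}^{x_+}
-\frac N{2\pi}\Big[\langle R\rangle_u\Big]_{-\alpha}^{\alpha},\qquad
R(x,y)=\int_0^1w'(rx+(1-r)y)\,dr .
\end{equation}
The function $k^2w'$ is a combination, with fixed coefficients, of finitely many
exponentials $e^{i\kappa x}$ with $|\kappa|=k+O(1)$ or $|\kappa|=2k+O(1)$. The
contribution of $e^{i\kappa x}$ to $\langle R\rangle_u$ is
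\begin{equation}\label{eq:mode}
\int_0^1D_1\Big(u-\frac{r\kappa}N\Big)\,
\overline{D_1\Big(u+\frac{(1-r)\kappa}N\Big)}\,dr .
\end{equation}
Let $x(u)=s^{-1}(u)$ and $S^*(u)=ux(u)-S(x(u))$. For $u$ in a compact subset of
$(s(0),s(1))$,
\[
D_1(u)=\sqrt{\frac{2\pi i}{NS''(x(u))}}\;e^{-iNS^*(u)}+O(N^{-3/5}).
\]
This is the classical leading term of stationary phase. To check that it is
uniform, pass to $F_1$ by Lemma~\ref{lem:alias}. Replacing the phase by its
quadratic Taylor polynomial on $|x-x(u)|\le N^{-2/5}$ costs $O(N^{-3/5})$, because
$S'''$ is uniformly bounded. The remaining parts of $F_1$ and of the Fresnel
integral are $O(N^{-3/5})$ by \eqref{eq:parts}.

Now $(S^*)'=x(u)$, $(S^*)''=1/S''(x(u))$, and $(S^*)'''$ is bounded. With
$x=x(u)$, the phase of the leading term of the integrand in \eqref{eq:mode} is
therefore $\kappa x+(1-2r)\kappa^2/(2NS''(x))+O(1/k)$. Writing
$\sinc z=(\sin z)/z$, we find that \eqref{eq:mode} equals
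\[
\frac{2\pi}{NS''(x)}\left(e^{i\kappa x}\sinc\frac{\kappa^2}{2NS''(x)}+o(1)\right).
\]
Insert this in \eqref{eq:variation} and integrate over $\sigma$. The points
$x_\pm$ move by $O(k^{-2})$ and $S''$ changes by $O(1/k)$. In terms of the
unperturbed $S$ and $x_\pm$, we obtain
\begin{equation}\label{eq:effect}
E_N(S+w,\alpha)-E_N(S,\alpha)=\frac{A}{k^2}
\left[\frac{\eta(x)}{S''(x)}\,H\Big(kx,\frac{k^2}{2NS''(x)}\Big)\right]_{x_-}^{x_+}+o(k^{-2}),
\end{equation}
where $H(y,z)=(1-\sinc z)\cos y+(1-\sinc4z)\cos2y$. Note that $|H|\le4$.

\emph{The choice of $N$.} The periodic functions
\[
H(y,\pi)=\cos y+\cos2y,\qquad H(y,\pi/2)=(1-2/\pi)\cos y+\cos2y
\]
have no common zero. Hence at every $y$ one of them has modulus at least $h$, for
an absolute constant $h>0$. Set $\epsilon=ch/(16\pi)$. Given $k$ and $\alpha$,
pick $z\in\{\pi/2,\pi\}$ with $|H(kx_+,z)|\ge h$, and let $N$ be an even integer
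nearest to $k^2/(2zS''(x_+))$. Then $N\asymp k^2$ and $N\ge k^2/(4\pi^2)-1$. The
bracket in \eqref{eq:effect} has modulus at least
$h/(2\pi)-4\epsilon/c-o(1)=h/(4\pi)-o(1)$, so
\[
N|E_N(S+w,\alpha)|\ge\frac{Ah}{16\pi^3}-C_0-o(1).
\]
Fix $A$ with $Ah/(16\pi^3)>C_0+p$. For large $k$ we have
$J_p(S+w)\subset J_{2p}(S)$, and every $\alpha$ in this set has an even $N$ with
$N|E_N(S+w,\alpha)|>p$. Thus $S+w\notin Z_p$, as required. \qed

\begin{thebibliography}{10}
\bibitem{DT} N.~Dalal and B.~Triggs, \emph{Histograms of oriented gradients for
human detection}, in Proc. IEEE CVPR, 2005, pp.~886--893.
\bibitem{DDGZ} M.~Daumer, D.~D\"urr, S.~Goldstein and N.~Zangh\`{\i}, \emph{On the
flux-across-surfaces theorem}, Lett. Math. Phys., 38 (1996), pp.~103--116.
\bibitem{Dollard} J.~D. Dollard, \emph{Scattering into cones I: Potential
scattering}, Comm. Math. Phys., 12 (1969), pp.~193--203.
\bibitem{GR} K.~S. Gurumoorthy and A.~Rangarajan, \emph{Error bounds for gradient
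density estimation computed from a finite sample set using the method of
stationary phase}, arXiv:1404.1147.
\bibitem{GRB} K.~S. Gurumoorthy, A.~Rangarajan and A.~Banerjee, \emph{An
application of the stationary phase method for estimating probability densities of
function derivatives}, arXiv:1108.1783.
\bibitem{GRC} K.~S. Gurumoorthy, A.~Rangarajan and J.~Corring, \emph{Gradient
density estimation in arbitrary finite dimensions using the method of stationary
phase}, arXiv:1211.3038.
\bibitem{LY} E.~H. Lieb and H.-T. Yau, \emph{The stability and instability of
relativistic matter}, Comm. Math. Phys., 118 (1988), pp.~177--213.
\bibitem{Olver} F.~W.~J. Olver, \emph{Asymptotics and Special Functions}, Academic
Press, New York, 1974.
\bibitem{Titchmarsh} E.~C. Titchmarsh, \emph{The Theory of the Riemann
Zeta-Function}, 2nd ed., Oxford University Press, 1986.
\bibitem{Werner} R.~F. Werner, \emph{The classical limit of quantum theory},
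arXiv:quant-ph/9504016.
\end{thebibliography}
\end{document}
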